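\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\SX}{\mathcal{S}_X}
\newcommand{\SZ}{\mathcal{S}_Z}
\newcommand{\vol}{\operatorname{Vol}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\cone}{\mathcal{C}}
\newtheorem{theorem}{Theorem}
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}{Definition}

\begin{document}

\title{Isometries of logistic regression models \\ and recovery of the design from the Fisher metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Fisher information metric of a logistic regression model is preserved by reordering the observations, swapping the two outcomes of some of them and changing basis among the covariates. It is shown that there are no other isometries between two such models, provided each of them either has an intercept or has no two proportional rows in its design matrix. The abstract Riemannian manifold therefore determines the sample size, the design and the dually flat structure. A generic design with at least three covariates is determined in this way among all designs. The corresponding statements for linear and Poisson regression are false. The proof shows that the ideal boundary of every logistic regression model contains a right-angled corner, that these corners are exactly the points of least volume density, and that the design can be read from the metric near any one of them.
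\end{abstract}

\section{Overview of results and their context}
\label{S:overview}

A real $n \times q$ matrix $X$ with rows $x_1, \ldots, x_n$ specifies the logistic regression model $\SX$, in which $n$ independent binary observations have log-odds $x_1\beta, \ldots, x_n\beta$ for some $\beta \in \R^q$. We call $X$ a {\em design matrix} if it has rank $q$ and no zero rows (a zero row carries no information about $\beta$). The Fisher information metric of $\SX$ is then the Riemannian metric
\begin{equation}\label{E:metric}
g_X = \sum_{i=1}^n \frac{(x_i \, d\beta)^2}{4\cosh^2(x_i\beta/2)}
\end{equation}
on $\R^q$.

Statistically equivalent models have isometric Fisher metrics, and Chentsov's theorem characterises the metric by this kind of invariance \cite{Chentsov82,Dowty17}. On these grounds, Dowty \cite{Dowty14} studied one invariant of $g_X$, its volume, and showed that it depends only on the column space $\col(X)$. Here we ask the converse question for the whole geometry. If $\SX$ is given only as an abstract Riemannian manifold, with no preferred co-ordinates, how much of $X$ can be recovered?

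Some ambiguity is unavoidable. If $X$ and $Z$ are design matrices, we call $F:\R^q \to \R^q$ a {\em relabelling} from $\SX$ to $\SZ$ if
$$ Z F(\beta) = P X \beta \quad \mbox{for all } \beta \in \R^q$$
for some signed permutation matrix $P$. In this case $X$ and $Z$ have the same size and $F$ is linear, and the two models differ only in the order of the observations, the names of the outcomes and the basis of covariates. By (\ref{E:metric}), a relabelling is an {\em isometry}, meaning a diffeomorphism which pulls $g_Z$ back to $g_X$.

\begin{defn}[Standard]
A design matrix $X$ {\em has an intercept} if $\col(X)$ contains a vector whose entries are all $\pm 1$. It is {\em standard} if it has an intercept or if no two of its rows are proportional.
\end{defn}

So any design with a column of ones is standard, whatever replicates and linear dependencies occur among its rows. For $q \ge 2$, so is any design which is {\em generic} in the sense of \cite{Dowty14}, i.e., in which every $q$ rows are linearly independent. Our main result is the following.

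\begin{theorem}\label{T:main}
Let $X$ and $Z$ be design matrices with $q$ columns and any numbers of rows. Suppose that either
\begin{enumerate}
\item[(a)] $X$ and $Z$ are both standard, or
\item[(b)] $q \ge 3$ and every three rows of $X$ are linearly independent (with no condition on $Z$).
\end{enumerate}
Then every isometry from $\SX$ to $\SZ$ is a relabelling.
\end{theorem}

Among standard designs, the metric therefore determines the number of observations, the null point $\beta = 0$, the natural and expectation parameters up to affine maps, and the Kullback--Leibler divergence. It also determines the exact parametric complexity of the model, which the volume only approximates. This is not a general feature of regression models, since it fails for linear and Poisson regression. It also fails for logistic regression if the hypothesis on $Z$ is removed from (a); see Section \ref{S:groups}.

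We are not aware of earlier work on this question. The closest results concern maps which are already known to respect more than the metric. Tojo and Yoshino \cite{TojoYoshino26} show that open exponential families are equivalent, in a sense which they define, exactly when they are isomorphic as Hessian manifolds, and Mont\'ufar, Rauh and Ay \cite{MontufarEtAl14} study isometries between discrete exponential families which come from affine maps of polytopes. The content of Theorem \ref{T:main} is that an isometry is automatically affine. Amari and Armstrong \cite{AmariArmstrong14} and Bryant \cite{Bryant24} ask which metrics are Hessian, and Bryant shows that the local Hessian representations of an analytic surface metric depend on three arbitrary functions of one variable. So when $q=2$, the metric $g_X$ is locally compatible with infinitely many dually flat structures.

Our proof works at the ideal boundary of $\SX$, whose combinatorics has been studied in \cite{AnayaEtAl13,Dowty14}. The boundary itself does not determine $X$. Indeed, for generic $X$ it is a union of faces of a Euclidean cube which does not change when $X$ is perturbed \cite[\S 7]{Dowty14}. What does determine $X$ is the rate at which the model bends away from its tangent cone at certain boundary points, which we call corners. For example, if $X$ has rows $(1,0)$, $(0,1)$ and $(\gamma_1,\gamma_2)$, where $\gamma_1, \gamma_2 > 0$ and $\gamma_1 + \gamma_2 > 1$, then near one corner $\SX$ is approximately a quadrant with Euclidean co-ordinates $t_1, t_2$. Along rays into this corner, the Gaussian curvature is asymptotic to
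$$ -4^{1-\gamma_1-\gamma_2} \, \gamma_1\gamma_2(\gamma_1+\gamma_2-1) \, t_1^{2\gamma_1-2} t_2^{2\gamma_2-2}, $$
so the third row of $X$ appears in the exponents.

Section \ref{S:completion} describes the metric completion of $\SX$, using the embedding of \cite{Dowty14}. In Section \ref{S:corners} we show that corners always exist and we expand the metric about them. We then characterise corners in terms of volume (Section \ref{S:density}), which forces isometries to preserve them, and we derive the linear equations that an isometry imposes on two such expansions (Section \ref{S:near}). Theorem \ref{T:main} is proved in Section \ref{S:proof}. Section \ref{S:groups} gives the isometry groups and some counterexamples, and Section \ref{S:conc} concludes.

\section{The completion of a logistic regression model}
\label{S:completion}

In this section we identify the metric completion of $\SX$ with a subset of a cube. Here and until Section \ref{S:proof}, design matrices are arbitrary.

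Following \cite[\S 4]{Dowty14}, define $\phi: \R^q \to (-\pi/2,\pi/2)^n$ by
\begin{equation}\label{E:phi}
\phi_i(\beta) = \arcsin\left(\tanh \frac{x_i\beta}{2}\right) = \frac{\pi}{2} - 2\arctan e^{-x_i\beta/2}.
\end{equation}
Then $\phi$ is injective and $g_X = \sum_i d\phi_i^2$. Replacing $x_i$ by $-x_i$ replaces $\phi_i$ by $-\phi_i$ and leaves $g_X$ unchanged, so we will change the signs of rows whenever this is convenient. We write $d$ for the Riemannian distance of $g_X$ and $\|\cdot\|$ for the Euclidean norm.

\begin{lemma}\label{L:completion}
For all $\alpha,\beta \in \R^q$,
$$ \|\phi(\alpha) - \phi(\beta)\| \le d(\alpha,\beta) \le \sqrt{n} \, \|\phi(\alpha) - \phi(\beta)\|. $$
Hence $\phi$ extends to a homeomorphism from the completion of $\SX$ to the closure of $\phi(\R^q)$.
\end{lemma}

\begin{proof}
The lower bound holds because $\phi$ preserves the lengths of paths. Each $\phi_i$ is monotonic along the line segment from $\alpha$ to $\beta$, so the length of this segment is at most $\sum_i |\phi_i(\alpha) - \phi_i(\beta)|$, which gives the upper bound.
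\end{proof}

The next lemma is a form of the usual description of the closure of a discrete exponential family.

\begin{lemma}\label{L:boundary}
Let $p$ be a point of the completion, let $J = \{ i \mid |p_i| < \pi/2 \}$ and choose the signs of the rows so that $p_i = \pi/2$ for $i \notin J$. Let $K = \{ v \in \R^q \mid x_i v = 0 \mbox{ for all } i \in J\}$. Then there exist $\beta_0 \in \R^q$ and $v \in K$ so that $p_i = \phi_i(\beta_0)$ for $i \in J$ and $x_i v > 0$ for $i \notin J$.
\end{lemma}

\begin{proof}
Take a sequence with $\phi(\alpha_j + v_j) \to p$, where $\alpha_j \in K^\perp$ and $v_j \in K$. For $i \in J$, the numbers $x_i\alpha_j$ converge, so $\alpha_j$ converges to some $\beta_0$. For $i \notin J$ we then have $x_i v_j \to \infty$, so we can take $v = v_j$ with $j$ large.
\end{proof}

\section{Every logistic regression model has a corner}
\label{S:corners}

This section defines corners, proves that they exist and gives the form of the metric near them. Let $e_1, \ldots, e_q$ be the standard basis of $\R^q$. For $\gamma \in [0,\infty)^q$ we write $\deg\gamma = \sum_k \gamma_k$ and $t^\gamma = \prod_k t_k^{\gamma_k}$, and the {\em support} of $\gamma$ is $\{k \mid \gamma_k > 0\}$.

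\subsection{Corner bases}

\begin{defn}[Corner]
Let $\mathcal{A} = -\mathcal{A}$ be a finite set of non-zero vectors which spans a $q$-dimensional space. A basis $a_1, \ldots, a_q \in \mathcal{A}$ is a {\em corner basis} if every element of $\mathcal{A}$ other than $\pm a_1, \ldots, \pm a_q$ has the form
$$ \pm \sum_k \gamma_k a_k \quad \mbox{with } \gamma \in [0,\infty)^q \mbox{ and } \deg\gamma > 1. $$
For a design matrix $X$ we take $\mathcal{A} = \{\pm x_1, \ldots, \pm x_n\}$. The {\em corner} of $\SX$ belonging to a corner basis is the point $\lim_{s \to \infty}\phi(sv)$ of the completion, where $a_1 v = \cdots = a_q v = 1$.
\end{defn}

A corner is a vertex of the cube, so it represents the point mass at a completely separated data vector. The condition $\gamma \ge 0$ says that the inequalities $a_k\beta > 0$ define a cell of the arrangement of hyperplanes $x_i\beta = 0$, and such simplicial cells exist by a theorem of Shannon \cite{Shannon79}. The condition $\deg\gamma > 1$ also involves the lengths of the rows. We obtain it by a minimal-distance argument in the style of Kelly's proof of the Sylvester--Gallai theorem \cite{Coxeter48}.

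\begin{lemma}\label{L:exists}
Every vector $b$ in the span of $\mathcal{A}$ is a non-negative combination of some corner basis. In particular, every logistic regression model has a corner.
\end{lemma}

\begin{proof}
We use induction on $q$. If $q=1$ then a shortest element of $\mathcal{A}$ and its negative are both corner bases.

Let $q \ge 2$. Call a non-zero vector $v$ of the dual space {\em special} if it is annihilated by $q-1$ linearly independent elements of $\mathcal{A}$. There are finitely many special vectors up to scale. The cones spanned by corner bases have a closed union, so we may assume that $bv \ne 0$ for all special $v$.

Among all pairs $(a,v)$ with $a \in \mathcal{A}$, $v$ special, $av > 0$ and $bv > 0$, choose a pair $(a_q,v)$ which minimises $av/bv$. Scale $v$ so that $a_q v = 1$. The vector $b - (bv)a_q$ annihilates $v$, so by induction it is a non-negative combination of a corner basis $a_1, \ldots, a_{q-1}$ of $\{a \in \mathcal{A} \mid av = 0\}$. Thus $b = \sum_{k=1}^q b_k a_k$ with all $b_k \ge 0$. Let $u_1, \ldots, u_q$ be the basis dual to $a_1, \ldots, a_q$, so $u_q = v$. Each $u_k$ is special, so in fact $b_k = bu_k > 0$.

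It remains to consider $a = \sum_k \gamma_k a_k \in \mathcal{A}$ with $\gamma_q = av > 0$. Minimality gives $\gamma_q \ge 1$. Suppose that $\gamma_k < 0$ for some $k < q$, and let $v' = v + (\gamma_q/|\gamma_k|) u_k$. Then $v'$ is annihilated by $a$ and by the $a_l$ with $l \ne k,q$, so it is special. But $a_q v' = 1$ and $bv' > bv$, contradicting minimality. Hence $\gamma \ge 0$, and $\gamma_q \ge 1$ shows that either $a = a_q$ or $\deg\gamma > 1$.
\end{proof}

\subsection{The metric in corner co-ordinates}
\label{S:coords}

Fix a corner basis, and choose the signs of the rows so that $x_i = \sum_k \gamma_{ik} a_k$ with $\gamma_i \ge 0$. We call $\gamma_i$ the {\em exponent} of the row. If $y_k = e^{-a_k\beta/2}$ then, by (\ref{E:phi}),
$$ f_i := \pi/2 - \phi_i = 2\arctan y^{\gamma_i}. $$
A row is {\em oblique} if the support of its exponent has at least two elements. The other rows lie on the $q$ axes. Those on the $k^{th}$ axis are $\lambda a_k$, where $\lambda$ runs over a multiset $\Lambda_k \subseteq [1,\infty)$ which contains $1$ with some multiplicity $m_k \ge 1$. We merge these rows into a single arc-length co-ordinate
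$$ t_k = T_k(y_k) := \int_0^{y_k} \Bigg( \sum_{\lambda \in \Lambda_k} \frac{4\lambda^2 s^{2\lambda-2}}{(1+s^{2\lambda})^2} \Bigg)^{1/2} ds. $$
The number $L_k = T_k(\infty)$ is the length of a monotonic path between opposite vertices of a cube of side-length $\pi$ and dimension $|\Lambda_k|$, so
\begin{equation}\label{E:L}
\pi\sqrt{|\Lambda_k|} \le L_k < \infty.
\end{equation}
The {\em corner co-ordinates} $t = (t_1, \ldots, t_q)$ map $\SX$ by an analytic diffeomorphism onto the box $\prod_k (0,L_k)$. The corner is the limit $t \to 0$, and the metric is
\begin{equation}\label{E:graph}
g = \sum_k dt_k^2 + \sum_{i \text{ oblique}} df_i^2.
\end{equation}

By a {\em generalised power series} we mean a function of small $t > 0$ obtained by substituting finitely many monomials $t^\eta$, with $\eta \ge 0$ and $\eta \ne 0$, into a convergent power series. Such a series converges absolutely and has finitely many terms below any given degree. Applying $t_k\partial_k$ term by term gives a series of the same kind. If all terms have degree at least $\tau$ then the sum is $O(\|t\|^\tau)$.

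Put $z_k = 2\sqrt{m_k} \, y_k$. Integrating term by term shows that $t_k = z_k G(z_k^{\eta_1}, \ldots, z_k^{\eta_r})$ for some $\eta_j > 0$ and some analytic $G$ with $G(0) = 1$. The ratio $H = z_k/t_k$ satisfies $H \, G(t_k^{\eta_1}H^{\eta_1}, \ldots, t_k^{\eta_r}H^{\eta_r}) = 1$. So by the analytic implicit function theorem,
$$ z_k = U_k(t_k) $$
where $U_k(s)$ is a generalised power series with leading term $s$. If $\Lambda_k$ consists only of ones, as it does for a standard design, then
\begin{equation}\label{E:tan}
L_k = \pi\sqrt{m_k} \quad \mbox{and} \quad U_k(s) = 2\sqrt{m_k}\tan\frac{s}{2\sqrt{m_k}} = s + \frac{s^3}{12 m_k} + \cdots.
\end{equation}

It follows that each $f_i$ is a generalised power series, and hence so is $t_k t_l g_{kl}$ for all $k,l$. Write $U = (U_1(t_1), \ldots, U_q(t_q))$. Substituting the identity
$$ \big(d(2\arctan s)\big)^2 = \frac{4\,ds^2}{(1+s^2)^2} = 4\sum_{N \ge 1} \frac{(-1)^{N-1}}{N}\big(d(s^N)\big)^2 $$
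into (\ref{E:graph}) gives
\begin{equation}\label{E:expansion}
g = \sum_k dt_k^2 + \sum_\mu c_\mu \big(d(U^\mu)\big)^2
\end{equation}
for small $t$, where
\begin{equation}\label{E:c}
c_\mu = 4\prod_k (4m_k)^{-\mu_k} \sum_{N \ge 1} \frac{(-1)^{N-1}}{N} \, n(\mu/N)
\end{equation}
and $n(\gamma)$ is the number of oblique rows with exponent $\gamma$. Note that if $c_\mu \ne 0$ then $\deg\mu > 1$ and the support of $\mu$ has at least two elements.

\section{Corners are the points of least volume density}
\label{S:density}

We now show that corners can be recognised from the metric alone. For a point $p$ of the completion, let $B(p,r)$ be the set of points of $\SX$ at distance less than $r$ from $p$. The {\em density} at $p$ is
$$ \Theta(p) = \liminf_{r \to 0} \frac{\vol(B(p,r))}{\omega_q r^q}, $$
where $\vol$ is the Fisher information volume and $\omega_q$ is the volume of the unit ball in $\R^q$.

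\begin{theorem}\label{T:density}
Every point $p$ of the completion has $\Theta(p) \ge 2^{-q}$, with equality if and only if $p$ is a corner.
\end{theorem}

We first deal with the corners themselves. Given a corner basis, fix $\epsilon > 0$ so that $\deg\gamma_i \ge 1+\epsilon$ for all oblique rows.

\begin{lemma}\label{L:orthant}
Let $p$ be a corner. In corner co-ordinates, for small $r$ and all $t,t' \in (0,r]^q$,
\begin{equation}\label{E:dist}
\|t-t'\| \le d(t,t') \le \|t-t'\| + O(r^{1+\epsilon}).
\end{equation}
The lower bound holds on the whole box, and both bounds also hold for $t' = 0$, which represents $p$. Moreover, $\Theta(p) \le 2^{-q}$.
\end{lemma}

\begin{proof}
The lower bound follows from (\ref{E:graph}). For small $t$ we have $f_i \le C t^{\gamma_i}$ and $|\partial_k f_i| \le C\gamma_{ik} t^{\gamma_i}/t_k$ for some constant $C$. Each $t_k$ is monotonic along the line segment from $t$ to $t'$, so for an oblique row the variation of $f_i$ along this segment is at most
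$$ C\sum_{k : \gamma_{ik} > 0} r^{\deg\gamma_i - \gamma_{ik}} \int_0^r \gamma_{ik} s^{\gamma_{ik}-1} ds = O(r^{1+\epsilon}). $$
This gives the upper bound, and we can let $t' \to 0$ in both bounds.

For the density, we use the projection argument of \cite[\S 4]{Dowty14}. The ball $B(p,r)$ lies in the part of the box where $\|t\| < r$. By (\ref{E:graph}) and the Cauchy--Binet formula, the volume density is at most the sum of the absolute Jacobian determinants of all $q$-element subsets of the functions $t_k$ and $f_i$ ($i$ oblique). Each of these functions is a strictly monotonic function of a linear form in $\beta$, so each subset defines a map which is injective or has zero Jacobian everywhere. Hence each subset contributes at most the Euclidean volume of its image. This is $2^{-q}\omega_q r^q$ for $t_1, \ldots, t_q$ and $O(r^{q+\epsilon})$ for every other subset.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:density}]
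By Lemma \ref{L:orthant}, it is enough to prove that $\Theta(p) \ge 2^{-q}$ and that equality forces $p$ to be a corner. Let $J$, $K$ and $\beta_0$ be as in Lemma \ref{L:boundary} and let $c = \dim K$. If $c=0$ then $p$ lies in $\SX$ and $\Theta(p) = 1$, so assume $c \ge 1$. The polyhedron
$$ Q = \{ v \in K \mid x_i v \ge 1 \mbox{ for all } i \notin J \} $$
is non-empty by Lemma \ref{L:boundary} and contains no line because $X$ has rank $q$, so it has a vertex. As in the usual Newton polyhedron method, each vertex will give one piece of the tangent cone at $p$.

Let $v$ be a vertex of $Q$ and let $I = \{ i \notin J \mid x_i v = 1\}$. For $(u,z) \in K^\perp \times K$ and $s > 0$, put
$$ \beta_s(u,z) = \beta_0 + su + z + 2\log(1/s) \, v. $$
Then $\phi_i(\beta_s) = \phi_i(\beta_0 + su)$ for $i \in J$, while for $i \notin J$,
$$ \phi_i(\beta_s) = \frac{\pi}{2} - 2\arctan\left( s^{x_i v} e^{-x_i(\beta_0+su+z)/2} \right). $$
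So as $s \to 0$, the maps $(\phi\circ\beta_s - p)/s$ converge in $C^1$ on compact sets to the map $\Psi$ with components
$$ \Psi_i(u,z) = \begin{cases}
x_i u / (2\cosh(x_i\beta_0/2)) & \mbox{if } i \in J, \\
-2e^{-x_i(\beta_0+z)/2} & \mbox{if } i \in I, \\
0 & \mbox{otherwise.}
\end{cases} $$
The velocities $\partial_s(\phi\circ\beta_s)$ also converge to $\Psi$, uniformly on compact sets, so $d(p,\beta_s) \le s(\|\Psi\| + o(1))$. Hence if $E$ is a compact subset of $\{\|\Psi\| < 1\}$ then $\beta_s(E) \subseteq B(p,s)$ for small $s$, and $s^{-q}\vol(\beta_s(E))$ tends to the volume of $E$ in the metric $\|d\Psi\|^2$. Sets $\beta_s(E)$ coming from different vertices are disjoint for small $s$, because of the term $2\log(1/s)v$. Therefore
\begin{equation}\label{E:sumtheta}
\Theta(p) \ge \sum_v \theta_v,
\end{equation}
where the sum is over the vertices of $Q$ and $\omega_q\theta_v$ is the volume of $\{\|\Psi\| < 1\}$ in the metric $\|d\Psi\|^2$.

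We bound $\theta_v$ using a triangular map. Since $v$ is a vertex, the restrictions $x_i|_K$ for $i \in I$ generate a $c$-dimensional cone, and this cone is pointed because $x_i v = 1$. Choose a chain of its faces $\{0\} = \Phi_0 \subset \Phi_1 \subset \cdots \subset \Phi_c$ with $\dim\Phi_k = k$. The sets $I_k = \{ i \in I \mid x_i|_K \in \Phi_k \setminus \Phi_{k-1}\}$ are non-empty and partition $I$. Choose $i_k \in I_k$ and use $\zeta_k = x_{i_k} z$ as linear co-ordinates on $K$. As $\Phi_{k-1}$ is a facet of $\Phi_k$, for each $i \in I_k$ the form $x_i z$ is a linear combination of $\zeta_1, \ldots, \zeta_k$ in which $\zeta_k$ has a positive coefficient. So
$$ \rho_k = \Big( \sum_{i \in I_k} \Psi_i^2 \Big)^{1/2} $$
depends only on $\zeta_1, \ldots, \zeta_k$, and it decreases from $\infty$ to $0$, with negative derivative, as $\zeta_k$ runs over $\R$. Also, $(\Psi_i)_{i \in J}$ is an injective linear function of $u$, whose image we identify isometrically with $\R^{q-c}$. Hence
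$$ R = \big( (\Psi_i)_{i \in J}, \rho_1, \ldots, \rho_c \big) $$
is a diffeomorphism from $K^\perp \times K$ onto $\R^{q-c} \times (0,\infty)^c$. It satisfies $\|R\| = \|\Psi\|$, and $\|dR\|^2 \le \|d\Psi\|^2$ by the Cauchy--Schwarz inequality. Therefore $\theta_v \ge 2^{-c}$.

If $\theta_v = 2^{-c}$ then these two metrics have the same volume density on $\{\|\Psi\| < 1\}$, so they are equal there. Equality in the Cauchy--Schwarz inequality means that each vector $(\Psi_i)_{i \in I_k}$ has locally constant direction, so the forms $x_i|_K$ with $i \in I_k$ all coincide.

By (\ref{E:sumtheta}), we now have $\Theta(p) \ge 2^{-q}$. Suppose equality holds. Then $c = q$, so $J$ is empty. Also, $Q$ has exactly one vertex $v$, and the rows with $x_i v = 1$ take exactly $q$ values $a_1, \ldots, a_q$, which form a basis. Having only one vertex, $Q$ is the translate by $v$ of its recession cone $\{ u \mid x_i u \ge 0 \mbox{ for all } i\}$. But near $v$ it agrees with the translate of $\{u \mid a_k u \ge 0 \mbox{ for all } k\}$, so these two cones are equal. It follows that $x_i = \sum_k \gamma_{ik}a_k$ with $\gamma_i \ge 0$. Finally, $\deg\gamma_i = x_i v$, which exceeds $1$ unless $x_i$ is one of the $a_k$. So $a_1, \ldots, a_q$ is a corner basis and $p$ is its corner.
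\end{proof}

\section{The behaviour of an isometry near a corner}
\label{S:near}

Let $F$ be an isometry from $\SX$ to $\SZ$, and let $p$ be a corner of $\SX$, which exists by Lemma \ref{L:exists}. The map $F$ extends to the completions and preserves density, so $F(p)$ is a corner of $\SZ$ by Theorem \ref{T:density}. We use corner co-ordinates at these two points, and we mark the objects of Section \ref{S:coords} with a tilde when they belong to $Z$. So $F$ is now a diffeomorphism between two boxes, and the matrix-valued functions $g$ and $\tilde g$ satisfy
\begin{equation}\label{E:pullback}
g(t) = DF(t)^T \, \tilde g(F(t)) \, DF(t).
\end{equation}
We take the same $\epsilon$ for both models.

\begin{lemma}\label{L:tangent}
After reordering the corner basis of $Z$, we have $F(t) = t + o(\|t\|)$ as $t \to 0$.
\end{lemma}

\begin{proof}
Let $F_s(t) = F(st)/s$. Lemma \ref{L:orthant} gives $\|F(t)\| \le d(p,t) = O(\|t\|)$, so we can apply (\ref{E:dist}) in both models. Uniformly on bounded subsets of $(0,\infty)^q$, this gives
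$$ \|F_s(t)\| = \|t\| + O(s^\epsilon) \quad \mbox{and} \quad \|F_s(t) - F_s(t')\| = \|t-t'\| + O(s^\epsilon). $$
By the Arzel\`a--Ascoli argument, every sequence $s \to 0$ has a subsequence along which $F_s$ converges uniformly on bounded sets. The limit preserves inner products and takes values in $[0,\infty)^q$. It is therefore an orthogonal matrix with non-negative entries, i.e., a permutation matrix.

Fix $t$ with distinct co-ordinates. The path $s \mapsto F_s(t)$ is continuous and bounded, so its set of limit points as $s \to 0$ is connected. Hence only one permutation occurs, and reordering the basis makes it the identity.
\end{proof}

If $g$ and $\tilde g$ do not agree for all small $t$ then, by Section \ref{S:coords}, their difference has a non-zero homogeneous part of least degree. The next lemma says that this part comes from an infinitesimal change of co-ordinates.

\begin{lemma}\label{L:linearise}
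If $g = \tilde g$ for small $t$ then $F(t) = t$ on the whole box. Otherwise, the homogeneous part $h$ of least degree of $g - \tilde g$ satisfies
\begin{equation}\label{E:SV}
\partial_a^2 h_{bc} + \partial_b\partial_c h_{aa} - \partial_a\partial_b h_{ac} - \partial_a\partial_c h_{ab} = 0
\end{equation}
for all indices $a,b,c$.
\end{lemma}

\begin{proof}
Suppose first that $h$ exists, and let $\tau > 0$ be its degree. Let $\cone_\lambda$ be the convex cone of all $t \in (0,\infty)^q$ with $t_k \le \lambda t_l$ for all $k,l$. On $\cone_3$ every co-ordinate is comparable to $\|t\|$. So for $j \ge 0$, the $j^{th}$ derivatives of $g - I$ and $\tilde g - I$ are $O(\|t\|^{\epsilon - j})$ there, and those of $g - \tilde g$ are $O(\|t\|^{\tau-j})$. Hence the Christoffel symbols $\Gamma$ and $\tilde\Gamma$ satisfy
\begin{equation}\label{E:Gamma}
\Gamma, \tilde\Gamma = O(\|t\|^{\epsilon-1}), \qquad D\tilde\Gamma = O(\|t\|^{\epsilon-2}), \qquad \Gamma - \tilde\Gamma = O(\|t\|^{\tau-1})
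\end{equation}
on $\cone_3$. From now on, let $t \in \cone_2$ be small. By Lemma \ref{L:tangent}, the segment from $t$ to $F(t)$ lies in $\cone_3$ and its points have norm comparable to $\|t\|$. In particular, $DF$ is bounded, by (\ref{E:pullback}).

An isometry preserves the Levi-Civita connection, so for all vectors $\xi$ and $\eta$,
\begin{equation}\label{E:christoffel}
D^2F(\xi,\eta) = DF \, \Gamma_t(\xi,\eta) - \tilde\Gamma_{F(t)}(DF\xi, DF\eta).
\end{equation}
Thus $D^2F = O(\|t\|^{\epsilon-1})$. So on the convex body $\{t \in \cone_2 \mid 1 \le \sum_k t_k \le 2\}$, the maps $F_s$ tend uniformly to the identity and their second derivatives tend uniformly to $0$. It follows that $DF_s \to I$ there, i.e., that $DF(t) \to I$ as $t \to 0$ in $\cone_2$.

Let $w(t) = F(t) - t$, and let $M(r)$ be the supremum of $\|Dw(t)\|$ over $t \in \cone_2$ with $\|t\| \le r$. Integrating along the ray to $t$ gives $\|w(t)\| \le \|t\| M(\|t\|)$. By (\ref{E:Gamma}) and (\ref{E:christoffel}),
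\begin{align*}
\|D^2 w(t)\| &\le C\left( \|t\|^{\tau-1} + \|t\|^{\epsilon-1}\|Dw(t)\| + \|t\|^{\epsilon-2}\|w(t)\| \right) \\
&\le C\left( \|t\|^{\tau-1} + 2\|t\|^{\epsilon-1} M(\|t\|) \right).
\end{align*}
Integrating along rays again, and using $Dw \to 0$, we obtain
\begin{equation}\label{E:M}
M(r) \le C'\left( r^\tau + r^\epsilon M(r) \right).
\end{equation}
So $M(r) = O(r^\tau)$, and hence $D^j w = O(\|t\|^{1+\tau-j})$ for $j = 0,1,2$. Along some sequence $s \to 0$, the maps $s^{-1-\tau}w(st)$ therefore converge in $C^1$ on compact subsets of the interior of $\cone_2$ to a map $u$. Expanding (\ref{E:pullback}) with the same estimates gives
$$ g - \tilde g = Dw + Dw^T + O(\|t\|^{\tau+\epsilon} + \|t\|^{2\tau}), $$
so $h_{ab} = \partial_a u_b + \partial_b u_a$. Substituting this into (\ref{E:SV}), with derivatives in the sense of distributions, makes all terms cancel. So (\ref{E:SV}) holds on an open set, and hence everywhere because $h$ is analytic.

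If instead $g = \tilde g$ for small $t$, the same argument gives (\ref{E:M}) without the term $r^\tau$. Then $M(r) = 0$ for small $r$, so $F(t) = t$ on an open set. An isometry between analytic metrics is analytic, being linear in normal co-ordinates, so $F(t) = t$ on the whole box.
\end{proof}

The equations (\ref{E:SV}) are among Saint-Venant's compatibility conditions from linear elasticity. If $S$ is a constant symmetric matrix and
\begin{equation}\label{E:monomial}
h_{ab} = S_{ab} \frac{t^{2\mu}}{t_a t_b},
\end{equation}
then the left-hand side of (\ref{E:SV}) is a constant times $t^{2\mu}/(t_a^2 t_b t_c)$. So a finite sum of such tensors with distinct $\mu$ satisfies (\ref{E:SV}) only if each term does.

\begin{lemma}\label{L:monomial}
Let $\mu \ge 0$ have $\deg\mu > 1$, and suppose its support contains $k$ and at least one other element. Suppose (\ref{E:monomial}) satisfies (\ref{E:SV}), where
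$$ S = A \, \mu\mu^T - B \, e_k e_k^T $$
and $A$ and $B$ are not both zero. Then $B \ne 0$, the support of $\mu$ is a pair $\{k,l\}$, and
\begin{equation}\label{E:resonance}
A\mu_k(\mu_k + \mu_l - 1) = B(2\mu_l - 1).
\end{equation}
\end{lemma}

\begin{proof}
We calculate the constant just mentioned. For distinct $a,b,c$, the matrix $\mu\mu^T$ contributes
$$ \mu_a\mu_b\mu_c\left[ 2(2\mu_a-1) + 4\mu_a - 4(2\mu_a - 1) \right] = 2\mu_a\mu_b\mu_c, $$
while $e_k e_k^T$ contributes $4\mu_b\mu_c$ if $a = k$ and $0$ otherwise. If the support contained distinct $j,k,l$, then $(a,b,c) = (j,k,l)$ would give $A = 0$, and $(a,b,c) = (k,j,l)$ would then give $B = 0$. So the support is a pair $\{k,l\}$.

For $(a,b,c) = (k,l,l)$, the matrix $\mu\mu^T$ contributes
$$ 2\mu_k\mu_l\left[ \mu_l(2\mu_k-1) + \mu_k(2\mu_l-1) - (2\mu_k-1)(2\mu_l-1) \right] = 2\mu_k\mu_l(\mu_k+\mu_l-1) $$
and $e_k e_k^T$ contributes $2\mu_l(2\mu_l-1)$. This gives (\ref{E:resonance}). Since $\mu_k + \mu_l > 1$, it also shows that $B = 0$ would imply $A = 0$.
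\end{proof}

\section{Isometries are relabellings}
\label{S:proof}

The expansions (\ref{E:expansion}) of $g$ and $\tilde g$ can differ either in the coefficients $c_\mu$, which record the oblique rows, or in the functions $U_k$, which record the rows on the axes. When neither design has proportional rows, $U_k = \tilde U_k$ and only the first kind of difference can occur. In general, we have to show that the two kinds cannot compensate for each other.

\begin{proof}[Proof of Theorem \ref{T:main}]
We keep the notation of Section \ref{S:near}. If $U_k \ne \tilde U_k$, define $\delta_k > 0$ and $\kappa_k \ne 0$ by
$$ U_k(s) - \tilde U_k(s) = \kappa_k s^{1+2\delta_k} + \mbox{terms of higher degree}. $$
Call $(\nu,k)$ a {\em bad pair} if $U_k \ne \tilde U_k$, $\nu_k > 0$ and at least one of $c_\nu$ and $\tilde c_\nu$ is non-zero. We claim that there are no bad pairs and that $c_\mu = \tilde c_\mu$ for all $\mu$.

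Suppose not. Let $\Delta$ be the least of the numbers $\deg\mu$, for $c_\mu \ne \tilde c_\mu$, and $\deg\nu + \delta_k$, for bad pairs $(\nu,k)$. Let $\mathcal{E}$ be the finite set of bad pairs with $\deg\nu + \delta_k = \Delta$. For these pairs $\deg\nu < \Delta$, so $c_\nu = \tilde c_\nu \ne 0$. By (\ref{E:expansion}),
$$ g - \tilde g = \sum_\mu (c_\mu - \tilde c_\mu)\big(d(\tilde U^\mu)\big)^2 + \sum_\nu c_\nu \, d(U^\nu + \tilde U^\nu) \, d(U^\nu - \tilde U^\nu), $$
where products of differentials are symmetric products. The leading part of $U^\nu - \tilde U^\nu$ is the sum of the terms $\nu_k\kappa_k t^{\nu + 2\delta_k e_k}$ over those $k$ in the support of $\nu$ for which $\delta_k$ is defined and least. If $\mu = \nu + \delta_k e_k$ then $d(t^\nu) \, d(t^{\nu+2\delta_k e_k})$ has the form (\ref{E:monomial}), where $S$ is the symmetric part of $(\mu - \delta_k e_k)(\mu + \delta_k e_k)^T$, namely $\mu\mu^T - \delta_k^2 e_k e_k^T$.

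So $g - \tilde g$ has no terms of degree less than $2\Delta - 2$, and its part of degree $2\Delta-2$ is the sum, over $\deg\mu = \Delta$, of the tensors (\ref{E:monomial}) with matrices
\begin{equation}\label{E:Smu}
S^\mu = (c_\mu - \tilde c_\mu)\mu\mu^T + \sum_{\substack{(\nu,k) \in \mathcal{E} \\ \nu + \delta_k e_k = \mu}} 2c_\nu\nu_k\kappa_k\left( \mu\mu^T - \delta_k^2 e_k e_k^T \right).
\end{equation}
This part is either zero or the $h$ of Lemma \ref{L:linearise}. In both cases, each of these tensors satisfies (\ref{E:SV}).

If $\mathcal{E}$ is empty then some $S^\mu$ is a non-zero multiple of $\mu\mu^T$, contrary to Lemma \ref{L:monomial}. So $\mathcal{E}$ is non-empty. Choose $(\nu,k) \in \mathcal{E}$ so that $\mu = \nu + \delta_k e_k$ is a vertex of the convex hull of all points obtained in this way from $\mathcal{E}$.

No other pair in $\mathcal{E}$ gives the same point. For suppose $\mu = \nu' + \delta_l e_l$ with $(\nu',l) \in \mathcal{E}$ and $l \ne k$. Then $\nu_l = \mu_l > 0$ and $\nu'_k = \mu_k > 0$, so $(\nu,l)$ and $(\nu',k)$ are bad pairs. The minimality of $\Delta$ gives $\delta_l \ge \delta_k$ and $\delta_k \ge \delta_l$, so both pairs lie in $\mathcal{E}$. But then $\mu$ is the midpoint of the distinct points $\nu + \delta_l e_l$ and $\nu' + \delta_k e_k$, which is impossible for a vertex.

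So (\ref{E:Smu}) has the form considered in Lemma \ref{L:monomial}, with
\begin{equation}\label{E:AB}
A = c_\mu - \tilde c_\mu + 2c_\nu\nu_k\kappa_k \quad \mbox{and} \quad B = 2c_\nu\nu_k\kappa_k\delta_k^2 \ne 0.
\end{equation}
Hence the common support of $\mu$ and $\nu$ is a pair $\{k,l\}$, and (\ref{E:resonance}) holds. As $c_\nu \ne 0$, some oblique row of $X$ lies in the span of $a_k$ and $a_l$. In case (b), this is already a contradiction.

In case (a), equation (\ref{E:tan}) gives $\delta_k = 1$ and $\kappa_k = (1/m_k - 1/\tilde m_k)/12$. The definitions of $\Delta$ and $\mathcal{E}$ are symmetric in $X$ and $Z$, so by exchanging the two models we may assume that $m_k < \tilde m_k$. Then $\kappa_k > 0$. Also, $Z$ has two proportional rows, so being standard it must have an intercept.

Among the oblique rows of $X$ and $Z$ whose exponents have $k$ in their support, take one whose exponent $\gamma$ has least degree. Only $N=1$ contributes to the corresponding coefficient (\ref{E:c}), so this coefficient is positive and $(\gamma,k)$ is a bad pair. Thus $\deg\gamma \ge \deg\nu > 1$, which gives $2\deg\gamma > \deg\nu + 1 = \deg\mu$. So only $N = 1$ contributes to each of $c_\nu$, $\tilde c_\nu$, $c_\mu$ and $\tilde c_\mu$. Each of these is therefore non-negative, and is positive exactly when its subscript is the exponent of a row. In particular, $c_\nu = \tilde c_\nu > 0$ and $\nu$ is the exponent of a row of $Z$.

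Choose $\alpha \in \R^q$ so that all entries of $Z\alpha$ are $\pm 1$, and let $\sigma_j = \tilde a_j\alpha = \pm 1$. The exponent of any row of $Z$ has inner product $\pm 1$ with $\sigma$. Since $\nu\cdot\sigma = \pm 1$ and $\nu_k + \nu_l > 1$, we must have $|\nu_k - \nu_l| = 1$. Since $\mu\cdot\sigma = \nu\cdot\sigma + \sigma_k$ is an even integer, $\mu$ is not the exponent of a row of $Z$, so $\tilde c_\mu = 0$. Now (\ref{E:AB}) gives $A \ge B > 0$, and therefore
$$ A\mu_k(\mu_k+\mu_l-1) = A(\nu_k+1)(\nu_k+\nu_l) > B(\nu_k+\nu_l) \ge B(2\nu_l - 1) = B(2\mu_l-1). $$
This contradicts (\ref{E:resonance}), and the claim is proved.

By the claim and (\ref{E:expansion}), $g = \tilde g$ for small $t$. So $F(t) = t$ on the whole box by Lemma \ref{L:linearise}, and since $F$ is onto, $L_k = \tilde L_k$ for every $k$. In case (a), (\ref{E:tan}) now gives $\Lambda_k = \tilde\Lambda_k$. In case (b), we have $\Lambda_k = \{1\}$ and $\tilde L_k = \pi$, so (\ref{E:L}) gives $\Lambda_k = \tilde\Lambda_k$ again. In both cases $T_k = \tilde T_k$, so in the natural parameters the equation $F(t) = t$ says that
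$$ \tilde a_k F(\beta) = a_k\beta \quad \mbox{for all } k. $$

Lastly, $n(\gamma) = \tilde n(\gamma)$ for all $\gamma$. Otherwise, a $\gamma$ of least degree at which they differ would have $c_\gamma \ne \tilde c_\gamma$, by (\ref{E:c}) and $m_k = \tilde m_k$. So the rows of $X$ and $Z$ have the same exponents with the same multiplicities. The entries of $ZF(\beta)$ are therefore those of $X\beta$, up to a fixed permutation and fixed changes of sign, and $F$ is a relabelling.
\end{proof}

\section{Isometry groups and counterexamples}
\label{S:groups}

This section applies the above results with $Z = X$, and then shows that some hypotheses are needed in Theorem \ref{T:main}.

\begin{corol}
The isometry group of every logistic regression model is finite. If $X$ is standard, it is the group of linear maps induced on $\col(X) \cong \R^q$ by the signed permutation matrices which preserve $\col(X)$. If $2 \le q < n$ then, for almost every $n \times q$ matrix $X$, the only isometries of $\SX$ are $\beta \mapsto \pm\beta$.
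\end{corol}

\begin{proof}
Fix an ordered corner basis. Lemma \ref{L:tangent} associates with each isometry an ordered corner basis at the image corner, and there are finitely many of these. If $F_1$ and $F_2$ are associated with the same one then $F_2^{-1}(F_1(t)) = t + o(\|t\|)$, so $F_1 = F_2$ by Lemma \ref{L:linearise}. This proves the first statement, and the second is Theorem \ref{T:main}.

A linear map of $\R^n$ which preserves every $q$-dimensional subspace is scalar. So for each signed permutation matrix $P \ne \pm I$, the matrices $X$ of rank $q$ with $P\col(X) = \col(X)$ lie in a proper algebraic subset. Almost every $X$ is generic and avoids these finitely many subsets, which proves the third statement.
\end{proof}

When $q=1$, the model $\SX$ is an open interval and its length is its only invariant. The standard design $X = [1 \,\, 1 \,\, 1]^T$ has length $\sqrt{3}\pi$. The length for $Z = [1 \,\, s]^T$ is continuous in $s > 0$, equals $\sqrt{2}\pi$ at $s=1$ and tends to $2\pi$ as $s \to 0$ \cite[\S\S 4, 7.2]{Dowty14}. So for some $s \in (0,1)$ these models are isometric, although they have different numbers of observations. Forming block-diagonal matrices with a $(q-1) \times (q-1)$ identity matrix gives an example for every $q$ in which $X$ has an intercept. Hence the hypothesis on $Z$ cannot be removed from Theorem \ref{T:main}(a).

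Nor does the theorem extend to the other classical regression models. A normal linear model with known variance is isometric to $\R^q$ for every design. For Poisson regression with the canonical link, the Fisher metric is induced by the embedding $\beta \mapsto (2e^{x_i\beta/2})_i$ into $\R^n$. With a column of ones and one other covariate, the image is the cone over a curve in the unit sphere. Such a model is a flat sector, classified by its angle, whereas these designs form an $(n-2)$-dimensional family up to reparameterisation. The logistic models with the same designs are isometric only when they are relabellings of each other.

\section{Conclusions}
\label{S:conc}

We have shown that passing from a standard logistic regression model to its Fisher geometry loses no statistical information. This covers every design with an intercept, including simple logistic regression with arbitrary replicates, and every generic design with at least two covariates. Along the way we showed that every logistic regression model has right-angled corners, that these are exactly the points where the volume density takes its least possible value $2^{-q}$, and that the isometry group is always finite.

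We have not classified the isometries between arbitrary designs. The only counterexamples we know come from one-dimensional factors, as in Section \ref{S:groups}. The proof of Theorem \ref{T:main} shows that the expansions of two isometric models at corresponding corners can differ only if there are three linearly dependent, pairwise non-proportional rows and the relation (\ref{E:resonance}) holds. Whether this ever happens remains open.

\begin{thebibliography}{99}

\bibitem{AmariArmstrong14}
S.~Amari and J.~Armstrong.
\newblock Curvature of Hessian manifolds.
\newblock {\em Differential Geometry and its Applications}, 33:1--12, 2014.

\bibitem{AnayaEtAl13}
K.~Anaya-Izquierdo, F.~Critchley and P.~Marriott.
\newblock Logistic regression geometry.
\newblock arXiv:1304.1720, 2013.

\bibitem{Bryant24}
R.~L. Bryant.
\newblock Hessianizability of surface metrics.
\newblock arXiv:2405.06998, 2024.

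\bibitem{Chentsov82}
N.~N. Chentsov.
\newblock {\em Statistical Decision Rules and Optimal Inference}.
\newblock American Mathematical Society, 1982.

\bibitem{Coxeter48}
H.~S.~M. Coxeter.
\newblock A problem of collinear points.
\newblock {\em American Mathematical Monthly}, 55:26--28, 1948.

\bibitem{Dowty14}
J.~G. Dowty.
\newblock Volumes of logistic regression models with applications to model selection.
\newblock arXiv:1408.0881, 2014.

\bibitem{Dowty17}
J.~G. Dowty.
\newblock Chentsov's theorem for exponential families.
\newblock arXiv:1701.08895, 2017.

\bibitem{MontufarEtAl14}
G.~Mont\'ufar, J.~Rauh and N.~Ay.
\newblock On the Fisher metric of conditional probability polytopes.
\newblock arXiv:1404.0198, 2014.

\bibitem{Shannon79}
R.~W. Shannon.
\newblock Simplicial cells in arrangements of hyperplanes.
\newblock {\em Geometriae Dedicata}, 8:179--187, 1979.

\bibitem{TojoYoshino26}
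K.~Tojo and T.~Yoshino.
\newblock Equivalence on exponential families as Hessian manifolds and classification of exponential families of order 1 with constant Hessian sectional curvature.
\newblock arXiv:2609.14562, 2026.

\end{thebibliography}

\end{document}
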